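# PURE STATIONARY OPTIMALITY AND POLICY IMPROVEMENT IN ARAT STOCHASTIC GAMES: A CLASSIFICATION OF THE MONOTONE, CASH-ADDITIVE, AFFINE PAYOFF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider payoff criteria that are monotone in the rewards, increase by $c$ when $c$ is added to every reward, and are affine in the law of the reward stream. On streams generated by finite Markov chains, we determine all such criteria for which every zero-sum additive reward, additive transition (ARAT) stochastic game has pure stationary optimal strategies. They are the discounted payoffs and a one-parameter family of principal eigenvalue payoffs, which runs from the lim inf through the average to the lim sup. Policy improvement algorithms were known for the discounted and average payoffs. We give one for all the remaining criteria on the list, with no irreducibility assumption.

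2020 *Mathematics Subject Classification.* Primary: 91A15; Secondary: 90C40, 91B06.

*Key words and phrases.* Stochastic games, additive reward additive transition, payoff criterion, pure stationary strategy, policy iteration, principal eigenvalue.

## 1. Preliminaries.

### 1.1. Introduction.

In a stochastic game [20], two players choose actions stage after stage, and their actions determine a reward and the law of the next state. These rules do not say what an infinite sequence of rewards is worth. That is the role of a payoff criterion, and most of the algorithmic theory concerns two criteria, the discounted sum and the limiting average.

For both of them, Raghavan, Tijs and Vrieze [18] proved that zero-sum games with additive rewards and additive transitions (ARAT games) have pure stationary optimal strategies. Such strategies can be found by policy improvement in the manner of Howard [12]. This was shown for discounted payoffs by Raghavan and Syed [17, 21], and for average payoffs by Bourque and Raghavan [3]. Their algorithms search among pure stationary strategies, so the method can only apply to criteria under which these strategies are optimal. We ask which criteria have this property, and whether policy improvement works for all of them.

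We answer both questions for criteria that are monotone, cash-additive and affine (Definition 1.2). We do not assume additivity over stages, time consistency, or continuity in the product topology. On streams generated by finite Markov chains, there are two possibilities (Theorem 1.4). Either the criterion is a discounted payoff, or it is the expected value of the recurrent class that the play enters. In the second case a class with transition matrix $P$ and reward vector $r$ has the value

$$\frac1\kappa\,\lambda_{\max}\big(P-I+\kappa\operatorname{diag}(r)\big)$$

for one fixed $\kappa\in[-\infty,\infty]$. The limiting cases $\kappa=-\infty,0,\infty$ are the lim inf, the average and the lim sup of the rewards.

Every one of these possibilities occurs, and each can be solved by policy improvement (Theorem 4.5 and [3, 21]). If rational games are also required to have rational values, then only the two criteria of [3] remain, together with the lim inf and the lim sup (Corollary 2).

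General payoffs have mostly been studied in games of perfect information. Gimbert [8] and Gimbert and Kelmendi [9] give sufficient conditions for pure stationary optimality. Gimbert and Zielonka characterize it by combinatorial conditions in deterministic games [10], and reduce it to the one-player case in stochastic games [11]. Axiomatic and finitely additive criteria for Markov decision processes (MDPs) are treated in [14, 6].

The closest explicit classification that we know is due to Kozachinskiy [15]. He shows that a payoff which is continuous in the product topology, and has pure stationary optimal strategies in MDPs, is a discounted sum with label-dependent discount factors. Section 2 is a counterpart of that result. Continuity excludes every nonconstant long-run criterion, and those criteria are our main subject. Our list is also special to ARAT games: it would be incomplete for games of perfect information alone (Section 5.2).

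The eigenvalue above is familiar as the risk-sensitive average reward of a chain in continuous time. See [13] for the discrete-time criterion, and [7] for continuous-time games under stability assumptions. What is new here is that pure stationary optimality in discrete-time games forces it. The result resembles the theorem of Kupper and Schachermayer [16] that law invariance and time consistency force entropic risk measures.

Our algorithm borrows three ideas. Its outer loop follows the Patience Theorem of [3]. The separation of improvements in value from improvements of recurrent classes follows Chatterjee and Henzinger [4]. The option to stop in the inner loop follows Björklund and Vorobyov [2].

### 1.2. Games and strategies.

**Definition 1.1.** An **ARAT game** $\Gamma$ has a finite state set $S$ and finite nonempty action sets $A^1(s)$, $A^2(s)$. Its rewards and transition probabilities have the form

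$$r(s,a,b)=r^1(s,a)+r^2(s,b),\qquad p(s'\mid s,a,b)=p^1(s'\mid s,a)+p^2(s'\mid s,b),$$

with $p^1,p^2\ge0$. Player 1 maximizes and player 2 minimizes.

We write $p(s,a,b)\cdot u$ for $\sum_{s'}p(s'\mid s,a,b)u(s')$, and similarly for $p^1$ and $p^2$. An MDP, whether for a maximizer or a minimizer, is an ARAT game.

A strategy may randomize and depend on the whole history. A **pure stationary** strategy selects one action in each state. The sets of these strategies are $F$ for player 1 and $G$ for player 2. A pair $(f,g)\in F\times G$ has transition matrix $P(f,g)$. Fixing $g$ leaves an MDP $\Gamma|_g$ for player 1.

### 1.3. Payoff criteria.

A **law** is the distribution of a random stream $(r_0,r_1,\dots)$ whose terms lie in some finite set of real numbers. A **chain** $K=(r,P)$ is a finite Markov chain with a reward $r(s)$ in each state. A law is **Markov** if it is the law of the rewards of a chain, from some initial distribution.

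**Definition 1.2.** A **criterion** is a real function $J$ on laws which vanishes on the zero stream and has the following properties.

- **(A1)** If $c\in\mathbf R$ and streams $r\sim\mu$, $r'\sim\nu$ can be coupled so that $r_t\le r'_t+c$ for all $t$, then $J(\mu)\le J(\nu)+c$.
- **(A2)** $J(\lambda\mu+(1-\lambda)\nu)=\lambda J(\mu)+(1-\lambda)J(\nu)$ for Markov laws $\mu,\nu$ and $\lambda\in[0,1]$.

Property (A1) says that $J$ is monotone and cash-additive. It implies that changing each reward by at most $\epsilon$ changes $J$ by at most $\epsilon$. Property (A2) holds whenever $J$ is the expectation of a function of the stream.

**Definition 1.3.** A criterion is **admissible** if every ARAT game has a pair $(f,g)\in F\times G$ that is a saddle point for $J$ among all strategies, from every initial state.

For $0\le\beta<1$, the normalized discounted payoff is $D_\beta=(1-\beta)\,\mathbf E\sum_t\beta^tr_t$. For an irreducible chain $K=(r,P)$ with stationary distribution $\pi$, put

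$$\Phi_\kappa(K)=\frac1\kappa\lambda_{\max}\big(P-I+\kappa\operatorname{diag}(r)\big)\qquad(0<|\kappa|<\infty),$$

$$\Phi_0(K)=\pi\cdot r,\qquad\Phi_\infty(K)=\max r,\qquad\Phi_{-\infty}(K)=\min r.$$

Here $\lambda_{\max}$ is the largest real eigenvalue. For an arbitrary chain and initial distribution, let $J_\kappa$ be the expectation of $\Phi_\kappa(K)$, where $K$ is the recurrent class that is entered. Section 4.1 shows that this number depends only on the law of the rewards.

**Theorem 1.4** (Classification Theorem). *Every admissible criterion coincides on Markov laws with exactly one of*

$$D_\beta\quad(0\le\beta<1),\qquad J_\kappa\quad(-\infty\le\kappa\le\infty).$$

*Conversely, each of these is the restriction to Markov laws of an admissible criterion.*

The restriction to Markov laws cannot be dropped, since the upper and lower average payoffs differ on other laws. For an admissible criterion, the Markov laws determine the value and the optimal pure stationary strategies of every ARAT game.

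We will use the Perron–Frobenius theory of matrices $M$ with nonnegative off-diagonal entries [1]:

- If $M$ is irreducible, then $\lambda_{\max}(M)$ has positive left and right eigenvectors, and no other eigenvalue has a positive eigenvector.
- Every principal submatrix $M'$ satisfies $\lambda_{\max}(M')\le\lambda_{\max}(M)$, with equality for some irreducible $M'$.
- If $\lambda_{\max}(M)<0$, then $-M^{-1}\ge0$.

## 2. Discounted payoffs.

Throughout Sections 2 and 3, $J$ is an admissible criterion. We first determine how it treats the first reward. Write $a\mu$ for the law obtained by placing the reward $a$ in front of $\mu$, and $c^\infty$ for the constant stream. By (A1), $J(c^\infty)=c$.

**Lemma 2.1.** *There is a $\beta\in[0,1]$ such that $J(a\mu)=(1-\beta)a+\beta J(\mu)$ for every $a\in\mathbf R$ and every Markov law $\mu$.*

*Proof.* Call a Markov law *rooted* if its chain starts in a fixed state. Let $\mu,\nu$ be rooted, with $J(\mu)>J(\nu)$. Form an MDP for the maximizer with a state $o$ that is never re-entered and has two actions, one generating $\mu$ and the other $\nu$. Add a state $o'$ that pays $a$ and moves to $o$. The optimal pure stationary strategy must choose $\mu$ at $o$. It is also optimal from $o'$, so $J(a\mu)\ge J(a\nu)$.

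Put $\psi_a(c)=J(ac^\infty)$. By (A1), $\psi_a$ is nondecreasing and 1-Lipschitz, and $\psi_a(c)=a+\psi_0(c-a)$. Comparing a rooted $\mu$ with the constant streams $J(\mu)\pm\epsilon$ gives $J(a\mu)=\psi_a(J(\mu))$.

Apply this to the rooted law $\mu=a(\frac12c^\infty+\frac12d^\infty)$, with the reward $0$ in front. Expanding both sides by (A2) gives

$$\tfrac12\psi_0(\psi_a(c))+\tfrac12\psi_0(\psi_a(d))=\psi_0\big(\tfrac12\psi_a(c)+\tfrac12\psi_a(d)\big).$$

So $\psi_0$ is affine on the range of $\psi_a$, which is the range of $\psi_0$ translated by $a$. Unless $\psi_0$ is constant, these ranges are all the translates of a nondegenerate interval. In either case $\psi_0$ is affine on $\mathbf R$, and hence $\psi_0(c)=\beta c$ with $\beta\in[0,1]$. This proves the formula for rooted laws, and (A2) extends it to all Markov laws. □

**Theorem 2.2.** *If $\beta<1$, then $J=D_\beta$ on Markov laws. If $\beta=1$, then $J$ takes a single value $\Phi(K)$ from all initial distributions of an irreducible chain $K$. For an arbitrary chain, $J$ is then the expected value of $\Phi$ on the recurrent class entered.*

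*Proof.* Given a chain $(r,P)$, let $u(s)$ be the value of $J$ from state $s$. By Lemma 2.1 and (A2), $u=(1-\beta)r+\beta Pu$. For $\beta<1$, the unique solution is the discounted payoff. For $\beta=1$, we have $u=Pu$. Hence $u$ is constant on each recurrent class, and elsewhere it is the average of these constants under the absorption probabilities. □

## 3. Long-run payoffs.

In this section $\beta=1$. We show that $\Phi=\Phi_\kappa$ for some $\kappa$.

### 3.1. Words and their properties.

A **string** is a finite sequence of real numbers, called letters. We write $[a]$ and $[a,b]$ for strings of length one and two, and $e$ for the empty string. A **word** is a lottery with finitely many outcomes, each of which carries a string. The product $xy$ concatenates independent draws of $x$ and $y$, and $\lambda x+(1-\lambda)y$ denotes a mixture. A word is **headed** if it has the form $[a]x$.

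If $x$ is never empty, the stream $xxx\cdots$ is generated by an irreducible chain whose states record an outcome and a position in its string. We denote the value of this chain by $\Phi(x)$. By (A1), $\Phi(x)$ is monotone and continuous in the letters. By Lemma 2.1 and (A2), a finite prefix does not affect $J$ on Markov laws, so

$$\Phi(xy)=\Phi(yx).\tag{1}$$

Our first tool uses only one-player games.

**Lemma 3.1.** *Let $\mathcal I$ be an interval, and let $y_1,\dots,y_k$ be headed words with $\Phi(y_i)\in\mathcal I$. Then $J\in\mathcal I$ for each of the following streams:*

1. *a concatenation of fresh draws of the $y_i$, where each index is chosen by a finite-memory rule that may randomize and may see the earlier outcomes;*
2. *the stream of an irreducible chain $K$ with $\Phi(K)\in\mathcal I$, with draws of the $y_i$ inserted between its steps by such a rule, which may also see the states of $K$ up to and including the next one.*

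*In particular, if $x$ and $y$ are never empty and one of them is headed, then $\Phi(xy)$ lies between $\Phi(x)$ and $\Phi(y)$.*

*Proof.* A headed word $[a]x$ can be attached to a state as an action. This action pays $a$, draws $x$, passes through new states that pay the letters drawn, and returns.

For part 1, attach all the $y_i$ to a single state. For part 2, attach them to every state of $K$, alongside its original action. In the resulting MDP, each recurrent class of a pure stationary strategy has value $\Phi(K)$ or some $\Phi(y_i)$. By Theorem 2.2, all pure stationary payoffs lie in $\mathcal I$.

The stream in question is generated by a strategy in this MDP. Admissibility, applied once for a maximizer and once for a minimizer, places its payoff between two pure stationary payoffs. A random initial state is handled by (A2). The last assertion follows from part 2 and (1). □

The next lemma is the only place in the proof of necessity where both players act.

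**Lemma 3.2** (Averaging Lemma). *Let $K_0$ and $K_1$ be chains that differ only in the reward and transition row of a state $o$, which can be reached from every state. Let $K_\lambda$ have the convex combinations of the two rewards and of the two rows, with weights $1-\lambda$ and $\lambda$. Let $\phi_\lambda$ be the value of its unique recurrent class. Then $\phi_\lambda$ lies between $\phi_0$ and $\phi_1$. In particular,*

$$\Phi\big([(1-\lambda)a+\lambda b]\,((1-\lambda)x+\lambda y)\big)\ \text{ lies between }\ \Phi([a]x)\ \text{ and }\ \Phi([b]y).\tag{2}$$

*Proof.* Give each player the actions $0$ and $1$ at $o$. Action $i$ contributes half the reward and half the transition row of $K_i$. This is an ARAT game, and its pure stationary payoffs form the matrix

$$\begin{pmatrix}\phi_0&\phi_{1/2}\\ \phi_{1/2}&\phi_1\end{pmatrix}.$$

The matrix has no saddle point if $\phi_{1/2}$ is larger than both diagonal entries, or smaller than both. This proves the claim for $\lambda=\frac12$. Repeated halving proves it for dyadic $\lambda$.

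For other $\lambda$, take dyadic $\lambda'<\lambda<\lambda''$ and the MDP that offers at $o$ the rewards and rows of $K_{\lambda'}$ and $K_{\lambda''}$. By admissibility, every strategy has a payoff between $\phi_0$ and $\phi_1$. A suitable stationary randomization reproduces the state process of $K_\lambda$, with rewards that differ from those of $K_\lambda$ by $O(\lambda''-\lambda')$. Now use (A1) and let $\lambda''-\lambda'\to0$. □

**Lemma 3.3.** *For an irreducible chain $(r,P)$ and $0<\lambda\le1$,*

$$\Phi\big(\lambda r,\ \lambda P+(1-\lambda)I\big)=\lambda\,\Phi(r,P).$$

*Proof.* After subtracting a constant from $r$, we may assume that $\Phi(r,P)=0$. Average the reward and row of one state with those of an absorbing state with reward $0$. By Lemma 3.2, the value remains $0$. Do this at each state in turn. □

### 3.2. The two extreme criteria.

The criterion $\mu\mapsto-J(-\mu)$, where $-\mu$ is the law of the negated stream, is also admissible. To see this, exchange the players. Each of the next two lemmas therefore has a mirror image, with the signs reversed.

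**Lemma 3.4.** *If $\Phi([\delta,0])=0$ for some $\delta>0$, then $\Phi=\Phi_{-\infty}$.*

*Proof.* Put $d=[\delta]$ and $m_\lambda=(1-\lambda)d+\lambda[0]$. We claim that, for all $k\ge1$ and $0<\lambda\le1$,

$$\Phi([0]d^k)\le0\qquad\text{and}\qquad\Phi(d^{k-1}m_\lambda)\le0.\tag{3}$$

For a given $k$, the first inequality implies the second. Indeed, averaging $[0]d^k$ with its rotation $[\delta]d^{k-1}[0]$ by (2) gives $\Phi([\lambda\delta]d^{k-1}m_\lambda)\le0$. Since $\Phi([\lambda\delta])>0$, Lemma 3.1 excludes $\Phi(d^{k-1}m_\lambda)>0$.

The first inequality holds for $k=1$ by hypothesis. Suppose that it holds for $k$ and fails for $k+1$. Then $\Phi([-u]d^{k+1})>0$ for some $u>0$. Average this word with its rotation $[\delta]d^k[-u]$, using $\lambda=u/(u+\delta)$ so that the first letter becomes $0$. After raising the remaining letter $-u$ to $0$, we obtain $\Phi([0]d^km_\lambda)>0$. But $\Phi([0]d^k)\le0$ and $\Phi(m_\lambda)\le0$, so this contradicts Lemma 3.1. This proves (3).

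Now let $K=(r,P)$ be irreducible. By (A1) and Lemma 3.3, we may assume that $0\le r\le\delta$ and that $r(o)=0$ at some state $o$. Then $\Phi(K)\ge0$, and we must show that $\Phi(K)\le0$.

For each state $s$, choose $j\ge1$ with $\lambda=P^j(s,o)>0$. Let $y_s$ be the headed word formed by the first $j+1$ rewards from $s$, with the paths of the chain as its outcomes. It can be coupled to lie below $d^jm_\lambda$ letter by letter, so $\Phi(y_s)\le0$. The stream of $K$ is a concatenation of the words $y_s$, and Lemma 3.1 gives $\Phi(K)\le0$. □

By Lemma 3.4 and its mirror image, we may assume for the rest of this section that

$$\Phi([\delta,0])>0>\Phi([-\delta,0])\qquad\text{for all }\delta>0.\tag{4}$$

**Lemma 3.5.** *For all $\delta>0$ and $k\ge1$, we have $\Phi([\delta][0]^k)>0>\Phi([-\delta][0]^k)$.*

*Proof.* It suffices to prove the first inequality. Put $z=[0]$. Let $k\ge2$, and assume the inequality for $k-1$ and all $\delta$.

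For small $u>0$, both $[-u]z^{k-2}[\delta]$ and $[u]z^{k-1}$ have positive value. By (2), so does $\frac12z^{k-1}[\delta]+\frac12z^k$. Inserting positive letters keeps the value positive by Lemma 3.1, so

$$\Phi\big(\tfrac12z^{k-1}[2\delta][\delta]+\tfrac12z^k[\delta]\big)>0.$$

Rotate the final letter $\delta$ to the front. The result is the average, in the sense of (2), of $z^k[2\delta]$ and $[2\delta]z^k$. These two words have the same value, which must therefore be positive. Since $\delta$ was arbitrary, the induction is complete. □

### 3.3. The price of a word.

Define the **price** of a word $x$ by

$$U(x)=\sup\{u\in\mathbf R:\Phi([-u]x)>0\}\in[-\infty,\infty].$$

By monotonicity and continuity,

$$\Phi([-u]x)>0\iff u<U(x).\tag{5}$$

Clearly $U(e)=0$. By (2), the pairs $(u,x)$ satisfying (5) form a convex set with convex complement. Hence, for $0<\lambda<1$,

$$U(\lambda x+(1-\lambda)y)=\lambda U(x)+(1-\lambda)U(y),\tag{6}$$

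provided that at least one of $U(x)$ and $U(y)$ is finite.

By (4) and continuity, $U([a])$ has the sign of $a$ when $a\ne0$. Moreover, for each $u>0$ we have $\Phi([-u,a])<0<\Phi([u,a])$ when $|a|$ is small. Thus $U([a])\to0=U([0])$ as $a\to0$. Fix $\delta_0>0$ such that $U([a])$ is finite for $|a|\le\delta_0$, and call a word **small** if all its letters lie in this range.

We next show that the order of two prices cannot be reversed by a context. The regrouping in the proof is a standard device for deterministic games; compare [10].

**Lemma 3.6.** *Suppose that $U(x)<U(y)$ and that one of $x,y$ is a string. Then $U(wxw')\le U(wyw')$ for all strings $w,w'$.*

*Proof.* By (5), there is a one-letter string $q$ with $\Phi(qx)\le0<\Phi(qy)$. If the conclusion fails, then (5) and (1) give a nonempty string $z=w'[-u]w$ with $\Phi(zy)\le0<\Phi(zx)$.

Lemma 3.1 gives $\Phi((qx)(zy))\le0$. One of $xz$ and $yq$ is headed, so the same lemma gives $\Phi((xz)(yq))>0$. These two words are rotations of each other, which contradicts (1). □

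**Lemma 3.7.** *Every small word has a finite price.*

*Proof.* By (6), it suffices to treat strings. We use induction on the length $k$.

Suppose that a small string $w[a]w'$ of length $k$ has price $+\infty$. Let $0<\eta\le\delta_0$, and choose $\lambda\in(0,1)$ with $\lambda U([a])<U([\eta])$. Apply Lemma 3.6 to $\lambda[a]+(1-\lambda)e$ and $[\eta]$. Since $U(ww')$ is finite, (6) gives

$$U(w[\eta]w')\ge\lambda U(w[a]w')+(1-\lambda)U(ww')=+\infty.$$

Replacing the letters one at a time, we find that $U([\eta]^k)=+\infty$. Therefore $\Phi([-1][\eta]^k)>0$ for all small $\eta>0$. Letting $\eta\to0$ contradicts Lemma 3.5.

In the same way, a price of $-\infty$ leads to $\Phi([1][-\eta]^k)\le0$ for all small $\eta>0$. This also contradicts Lemma 3.5. □

The parameter $\kappa$ appears in the following lemma.

**Lemma 3.8.** *There are $\kappa\in\mathbf R$ and $\delta_1\in(0,\delta_0]$, with $|\kappa|\delta_1<1$, such that*

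$$U(xy)=U(x)+U(y)+\kappa U(x)U(y)\qquad\text{for all small words }x,y,\tag{7}$$

$$U([a])=\frac a{1-\kappa a}\qquad\text{for }|a|\le\delta_1.\tag{8}$$

*Proof.* Fix a small string $y$. Let $V(x)$ denote either $U(xy)$ or $U(yx)$. It is a finite affine function of the small word $x$.

Take small strings with $U(x_1)<U(x_2)<U(x_3)$. Use Lemma 3.6 to compare $x_2$ with $\lambda x_1+(1-\lambda)x_3$, for $\lambda$ on either side of the value at which their prices agree. In the limit, we see that the three points $(U(x_i),V(x_i))$ are collinear.

In particular, the points of $[-\delta_0]$, $e$ and $[\delta_0]$ lie on one line. Any other small string differs in price from at least two of these three, so its point lies on the same line. Thus there are functions $c$ and $c'$ such that, for all small strings,

$$U(xy)=U(y)+c(y)U(x)=U(x)+c'(x)U(y).$$

Taking $x=[\delta_0]$ shows that $c(y)=1+\kappa U(y)$ for a constant $\kappa$. This proves (7) for strings, and (6) extends it to words.

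To prove (8), let $[a]$ and $x$ be small.

- If $U(x)\le-a$, then $\Phi([a]x)\le0$. Lemma 3.1 gives $\Phi([0][a]x)\le0$, so $U([a]x)\le0$.
- If $U(x)>-a$, then $\Phi([a]x)>0$. Lemma 3.1 gives $\Phi([u][a]x)>0$ for all $u>0$, so $U([a]x)\ge0$.

By (7), $U([a]x)$ is an affine function of $U(x)$. By (6), $U(x)$ takes every value in a neighborhood of $0$. For small $|a|$, this affine function must therefore vanish at $-a$. That is, $U([a])-a-\kappa aU([a])=0$, which is (8). □

### 3.4. Identification of the criterion.

One more lemma takes us from words to arbitrary chains.

**Lemma 3.9.** *Let $K=(r,P)$ be irreducible. For each state $s$, let $x_s$ be a headed word, and put*

$$y_s=[r(s)]\sum_{s'}P(s,s')\,x_{s'}.$$

*If $U(y_s)>U(x_s)$ for all $s$, then $\Phi(K)>0$. If $U(y_s)<U(x_s)$ for all $s$, then $\Phi(K)\le0$.*

*Proof.* Choose $u_s$ strictly between the two prices, and put $z_s=[-u_s]$. Along a path $s_0,s_1,\dots$ of $K$, form the stream

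$$z_{s_0}[r(s_0)]\,x_{s_1}z_{s_1}[r(s_1)]\,x_{s_2}z_{s_2}[r(s_2)]\cdots.$$

It is a concatenation of the headed words $z_sy_s$. Apart from its first letter, it is also the stream of $K$ with the headed words $x_sz_s$ inserted.

In the first case, $\Phi(z_sy_s)>0\ge\Phi(x_sz_s)$ for all $s$. Part 1 of Lemma 3.1 shows that the stream has a positive payoff, and part 2 then excludes $\Phi(K)\le0$. In the second case, $\Phi(z_sy_s)\le0<\Phi(x_sz_s)$. The stream has a nonpositive payoff, and $\Phi(K)>0$ is excluded. □

**Theorem 3.10.** *If $J$ is admissible and $\beta=1$, then $\Phi=\Phi_\kappa$ for some $\kappa\in[-\infty,\infty]$.*

*Proof.* If (4) fails, then Lemma 3.4 or its mirror image applies. Otherwise take $\kappa$ and $\delta_1$ from Lemma 3.8, and let $K=(r,P)$ be irreducible. The function $\Phi_\kappa$ is cash-additive and satisfies the identity of Lemma 3.3. We may therefore assume that $\Phi_\kappa(K)=0$ and $|r|\le\delta_1/2$. We must show that $\Phi(K)=0$.

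We first choose small headed words $x_s$ with $U(y_s)=U(x_s)$ for all $s$. A small word can always be made headed by placing $[0]$ in front of it, which does not change its price.

Suppose that $\kappa=0$. By (6), (7) and (8), every real number is the price of a small word. Since $\pi\cdot r=0$, there is a vector $\xi$ with $\xi=r+P\xi$. Choose $x_s$ with $U(x_s)=\xi(s)$. Then $U(y_s)=r(s)+(P\xi)(s)=U(x_s)$.

Suppose that $\kappa\ne0$. The function $\chi=1+\kappa U$ is affine and multiplicative on small words, and $\chi([a])=1/(1-\kappa a)$ for $|a|\le\delta_1$. It therefore takes every positive value. Since $\Phi_\kappa(K)=0$, there is a positive vector $\xi$ with $(P\xi)(s)=(1-\kappa r(s))\xi(s)$ for all $s$. Choose $x_s$ with $\chi(x_s)=\xi(s)$. Then $\chi(y_s)=\chi(x_s)$.

In both cases, (7) and (8) show that $U(y_s)$ is strictly increasing in the first letter of $y_s$. Keep the $x_s$ fixed and apply Lemma 3.9 to the chains with rewards $r+\epsilon$ and $r-\epsilon$. We get $\Phi(K)+\epsilon>0\ge\Phi(K)-\epsilon$ for all small $\epsilon>0$. □

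## 4. Policy improvement for long-run payoffs.

The discounted and average payoffs are admissible by [18]. We now treat $0<\kappa\le\infty$. Negative $\kappa$ is obtained by negating the rewards and exchanging the players, since $\Phi_{-\kappa}(r,P)=-\Phi_\kappa(-r,P)$.

### 4.1. The payoff of a play.

We first extend $J_\kappa$ to all laws. Put $\varphi_\infty(r)=\limsup_tr_t$. For $0<\kappa<\infty$, let $N$ be a Poisson process of rate one. For a fixed bounded stream $r$, define

$$Q_n(r)=\mathbf E\exp\Big(\kappa\int_0^nr_{N(u)}\,du\Big),$$

$$\varphi_\kappa(r)=\limsup_{n\to\infty}\frac1{\kappa n}\log\Big(\limsup_{T\to\infty}\frac1T\sum_{t<T}Q_n(r_t,r_{t+1},\dots)\Big),$$

where $n$ runs through the integers. The function $\varphi_\kappa$ is Borel, monotone and cash-additive, and it vanishes on the zero stream. Hence $\mathbf E\varphi_\kappa$ is a criterion.

For $c\in\mathbf R$ and $\xi\in\mathbf R^S$, write

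$$L_c(s,a,b)\xi=\kappa\big(r(s,a,b)-c\big)\xi(s)+p(s,a,b)\cdot\xi-\xi(s).$$

This expression is the sum of a function of $a$ and a function of $b$.

**Lemma 4.1.** *Let $0<\kappa<\infty$, and let $\xi$ be strictly positive. Suppose that $L_c(s,a,b)\xi\le0$ for all triples $(s,a,b)$ in a set $Z$. Then, under any strategies, $\varphi_\kappa\le c$ almost surely on the event that the play eventually uses only triples in $Z$. The same holds with both inequalities reversed.*

*Proof.* We may assume that $c=0$. Fix $n$, and put $Y_t=Q_n(r_t,r_{t+1},\dots)$ and $\rho=\max\xi/\min\xi$. Let $\mathcal F_t$ be the history up to the state $s_t$. Let $E_t$ be the event that all triples from stage $t$ on lie in $Z$, and put $q_t=1-\mathbf P(E_t\mid\mathcal F_t)$.

Run the play from stage $t$ on an independent Poisson clock, and consider the process

$$\xi(s_{t+N(u)})\exp\Big(\kappa\int_0^ur_{t+N(w)}\,dw\Big),\qquad0\le u\le n.$$

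While the current triple is $(s,a,b)$, its drift is the exponential factor times $L_0(s,a,b)\xi$. Stop it when a triple outside $Z$ is first chosen. The stopped process is a bounded supermartingale in the first case and a bounded submartingale in the second. It is never stopped on $E_t$. Hence, for a constant $C_n$ independent of $t$, we have respectively

$$\mathbf E[Y_t\mid\mathcal F_t]\le\rho+C_nq_t,\qquad\mathbf E[Y_t\mid\mathcal F_t]\ge\rho^{-1}-C_nq_t.$$

The events $E_t$ increase, so Lévy's zero-one law gives $q_t\to0$ almost surely on their union.

Since $\mathbf P(N(n)\ge k)\to0$ as $k\to\infty$, the variable $Y_t$ is uniformly approximated by a bounded function $Y'_t$ of $r_t,\dots,r_{t+k-1}$. Along each residue class of $t$ modulo $k$, the variables $Y'_t-\mathbf E[Y'_t\mid\mathcal F_t]$ are bounded martingale differences. It follows that the Cesàro averages of $Y_t-\mathbf E[Y_t\mid\mathcal F_t]$ tend to $0$ almost surely.

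On $\bigcup_tE_t$, the inner lim sup in the definition of $\varphi_\kappa$ is therefore at most $\rho$ in the first case, and at least $\rho^{-1}$ in the second. Since $\rho$ does not depend on $n$, the lemma follows. □

Apply both parts of the lemma to a recurrent class $K$ of a chain, with $\xi$ equal on $K$ to the positive eigenvector. We find that $\varphi_\kappa=\Phi_\kappa(K)$ almost surely once $K$ is entered. This is also clear for $\kappa=\infty$. So $\mathbf E\varphi_\kappa$ extends $J_\kappa$, and we denote it by $J_\kappa$ from now on.

We will also use a standard fact [5]. Under any strategies, the set $Z$ of triples used infinitely often is almost surely an **end component**: its triples lead only to states of $Z$, and they connect each state of $Z$ to every other.

If $p(s,a,b)\cdot u\le u(s)$ throughout an end component, then $u$ is constant on it and all these inequalities are equalities. To see this, follow the transitions from a state where $u$ is least. The same conclusion holds for the reversed inequality, and for recurrent classes.

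### 4.2. A Patience Theorem.

For $g\in G$, consider the following linear constraints on $u\in\mathbf R^S$:

$$u(s)\ge p(s,a,g(s))\cdot u\qquad\text{for all }s\in S,\ a\in A^1(s),\tag{9}$$

$$u(s)\ge\Phi_\kappa(K)\qquad\text{for all }s\in K,\ K\text{ a recurrent class of some }(f,g).\tag{10}$$

Large constant vectors are feasible. Every feasible vector is bounded below by the least reward, and an infimum of feasible vectors is feasible. So there is a least feasible vector, which we call $v_g$.

**Lemma 4.2.** *For all $s$, we have $v_g(s)=\max_ap(s,a,g(s))\cdot v_g$. Against $g$, no strategy of player 1 obtains more than $v_g$.*

*Proof.* Suppose that (9) is strict at $s$ for every $a$. Then $s$ lies in no recurrent class, so $v_g(s)$ could be lowered slightly without losing feasibility. This proves the first assertion.

Against $g$, the process $v_g(s_t)$ is a bounded supermartingale. It is eventually equal to the constant value $c$ of $v_g$ on the end component $Z$ of the play. It suffices to show that $\varphi_\kappa\le c$ there.

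Let $\kappa=\infty$. Choose a triple of $Z$ with the largest reward. At the other states of $Z$, choose actions in $Z$ that lead towards it. This triple then belongs to a recurrent class, so its reward is at most $c$ by (10).

Let $\kappa<\infty$. For vectors $\xi$ on the states of $Z$, let $T\xi(s)$ be the maximum of $L_c(s,a,g(s))\xi$ over the triples of $Z$ at $s$. For large $m$, the map $\xi\mapsto T\xi+m\xi$ sends nonzero nonnegative vectors to nonzero nonnegative vectors. Brouwer's theorem gives such a vector with $T\xi=\lambda\xi$.

If $\xi$ vanished at one state, it would vanish at all successors of that state, and hence on all of $Z$. So $\xi$ is strictly positive. A selection of maximizing actions has a recurrent class $K$, on which $\xi$ is a positive eigenvector. Therefore $\lambda=\kappa(\Phi_\kappa(K)-c)\le0$. Lemma 4.1 now applies, with $\xi$ extended by $1$ outside $Z$. □

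Given $g$, put $v=v_g$ and define

$$A_0(s)=\arg\max_a\ p^1(s,a)\cdot v,\qquad B_0(s)=\arg\min_b\ p^2(s,b)\cdot v.$$

Let $F_0=\prod_sA_0(s)$. The proof of the next theorem uses the feasibility argument of [3, Theorem 2.3].

**Theorem 4.3** (Patience Theorem for $J_\kappa$). *Let $g'\in G$ agree with $g$ outside a nonempty set $X$. Suppose that one of the following holds.*

1. *$p^2(s,g'(s))\cdot v<p^2(s,g(s))\cdot v$ for all $s\in X$.*
2. *$p^2(s,g'(s))\cdot v=p^2(s,g(s))\cdot v$ for all $s\in X$. Moreover, for every $f\in F_0$, the set $X$ is closed under $P(f,g')$, and every recurrent class $K\subseteq X$ satisfies $\Phi_\kappa(K)<v$ on $K$.*

*Then $v_{g'}\le v_g$, with strict inequality on $X$.*

*Proof.* We show that $u=v-\epsilon\mathbf 1_X$ is feasible for $g'$ when $\epsilon>0$ is small.

Outside $X$, constraint (9) is inherited from $v$. On $X$, additivity shows that $v$ satisfies (9) for $g'$ strictly, except in case 2 with $a\in A_0(s)$. In that case the transition stays in $X$, and both sides decrease by $\epsilon$. So $u$ satisfies (9).

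Let $K$ be a recurrent class of some $(f,g')$. Since $v\ge P(f,g')v$, equality holds on $K$. If $K$ misses $X$, then it is a recurrent class of $(f,g)$, and (10) is inherited. If $K$ meets $X$, then equality forces case 2, with $f(s)\in A_0(s)$ throughout $K$. Hence $K\subseteq X$, and (10) holds for small $\epsilon$ by hypothesis. □

### 4.3. The algorithm.

Improvements of the first kind can be read off state by state. To find those of the second kind, we run a second policy improvement in which player 2 may stop the game.

Let $\kappa<\infty$, and put

$$H(s,b,\xi)=\max_{a\in A_0(s)}L_{v(s)}(s,a,b)\xi.$$

Player 2 continues on a set $C$, where she plays actions $h(s)\in B_0(s)$, and she stops elsewhere. The pair $(C,h)$ is evaluated by solving

$$\xi(s)=1\quad(s\notin C),\qquad H(s,h(s),\xi)=0\quad(s\in C).\tag{11}$$

---

**Algorithm 1** Policy improvement for ARAT games with payoff $J_\kappa$, $0<\kappa<\infty$

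1. Start with any $g\in G$.
2. Compute $v=v_g$ and the sets $A_0(s)$ and $B_0(s)$.
3. **If** $g(s)\notin B_0(s)$ for some $s$, replace $g(s)$ by an element of $B_0(s)$ at one or more such states, and go to line 2.
4. Set $C=\emptyset$ and $\xi=\mathbf 1$.
5. **While** $\xi$ is strictly positive and $H(s,b,\xi)<0$ for some $s$ and some $b\in B_0(s)$, repeat lines 6 and 7.
6. At one or more such states $s$, set $h(s)=b$ and include $s$ in $C$.
7. Let $\xi$ be the solution of (11).
8. **If** $X=\{s:\xi(s)=0\}$ is nonempty, replace $g$ by $h$ on $X$, and go to line 2.
9. Choose $f(s)\in A_0(s)$ to maximize $\kappa r^1(s,a)\xi(s)+p^1(s,a)\cdot\xi$, and **return** $(f,g)$.

---

**Lemma 4.4.** *Whenever line 7 is reached, (11) has a unique solution, and this solution is nonnegative. The loop in lines 5–7 terminates. Any change made in line 8 satisfies condition 2 of Theorem 4.3.*

*Proof.* For $f\in F_0$, let $L^f$ be the $C\times S$ matrix whose rows are $L_{v(s)}(s,f(s),h(s))$. For $D\subseteq C$, let $L^f_D$ be its $D\times D$ submatrix. Call $(C,h)$ *stable* if $\lambda_{\max}(L^f_C)<0$ for all $f\in F_0$. We regard the empty pair as stable.

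Suppose that $(C,h)$ is stable, so that $-(L^f_C)^{-1}\ge0$. For each $f$, there is then a unique vector $\xi^f$ that equals $1$ outside $C$ and satisfies $L^f\xi^f=0$. This vector is nonnegative.

If $L_{v(s)}(s,a,h(s))\xi^f>0$ for some $s\in C$ and $a\in A_0(s)$, then switching $f(s)$ to $a$ increases $\xi^f$, strictly in some coordinate. Finitely many such switches therefore lead to a solution of (11). Any solution dominates every $\xi^f$ and equals one of them, so it is unique.

Next suppose that line 6 changes a stable pair $(C,h)$, with strictly positive solution $\xi$, on a set $Y$. Call the new pair $(C',h')$, and let $L^f$ now refer to it. For every $f\in F_0$, we have $L^f\xi\le0$, strictly on $Y$.

If the new pair were not stable, some irreducible $L^f_D$ would have an eigenvalue $\lambda\ge0$ with a positive left eigenvector $\ell$. Then

$$0\le\lambda\,\ell\cdot\xi|_D=\ell\cdot L^f_D\,\xi|_D\le\ell\cdot(L^f\xi)|_D\le0.$$

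So $D$ misses $Y$. Thus $D\subseteq C$ and $h'=h$ on $D$, contrary to the stability of $(C,h)$.

Let $\xi'=\xi^f$ be the new solution. The vector $\xi-\xi'$ vanishes outside $C'$. It satisfies $L^f(\xi-\xi')\le0$, strictly on $Y$. Hence $\xi'\le\xi$ and $\xi'\ne\xi$. No pair can therefore recur, and the loop terminates.

Finally, the set $X$ of line 8 lies in $C$. For $s\in X$ and $a\in A_0(s)$, equation (11) gives $p(s,a,h(s))\cdot\xi\le0$, so $X$ is closed. Both $g(s)$ and $h(s)$ belong to $B_0(s)$, which gives the required equality. On a recurrent class $K\subseteq X$, the vector $v$ has a constant value $c$. Stability gives $\kappa(\Phi_\kappa(K)-c)=\lambda_{\max}(L^f_K)<0$. □

For $\kappa=\infty$, we replace lines 4–9 by a simpler search. Start with $X=S$. Call $b\in B_0(s)$ *safe* if, for every $a\in A_0(s)$, we have $r(s,a,b)<v(s)$ and $p(s,a,b)$ is supported in $X$. Delete from $X$, one at a time, the states that have no safe action.

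When $s$ is deleted, choose $f(s)\in A_0(s)$ so that $p^1(s,f(s))$ gives positive mass to a previously deleted state. If there is no such action, choose $f(s)$ to maximize $r^1(s,\cdot)$ over $A_0(s)$.

If a nonempty set $X$ remains, replace $g$ on $X$ by safe actions and go to line 2. This change satisfies condition 2 of Theorem 4.3. If every state is deleted, return $(f,g)$.

**Theorem 4.5.** *For every ARAT game and every $0<\kappa\le\infty$, the algorithm terminates. The pair $(f,g)$ that it returns is optimal for $J_\kappa$ among all strategies, from every initial state, and the value is $v_g$.*

*Proof.* By Theorem 4.3 and Lemma 4.4, each return to line 2 lowers $v_g$. Since $G$ is finite, the algorithm terminates. By Lemma 4.2, the final $g$ holds player 1 to $v=v_g$.

It remains to show that $f$ guarantees $v$. Since $f(s)\in A_0(s)$ and $g(s)\in B_0(s)$, we have $p(s,f(s),b)\cdot v\ge v(s)$ for every $b$, with equality exactly when $b\in B_0(s)$. Against any strategy of player 2, the process $v(s_t)$ is therefore a bounded submartingale. On the end component $Z$ of the play, $v$ has a constant value $c$, and only actions in $B_0$ are used. It suffices to show that $\varphi_\kappa\ge c$ there.

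Let $\kappa<\infty$. At termination $\xi$ is strictly positive, and $H(s,b,\xi)\ge0$ for all $s$ and all $b\in B_0(s)$. By additivity, the action $f(s)$ attains the maximum in $H(s,b,\xi)$ for every $b$ at once. So $L_c\xi\ge0$ on $Z$, and Lemma 4.1 applies.

Let $\kappa=\infty$. Let $s$ be the first state of $Z$ to have been deleted, and take a triple $(s,f(s),b)\in Z$. This triple does not lead to a previously deleted state. By the choice of $f(s)$, neither does $(s,a,b)$ for any $a\in A_0(s)$, and $f(s)$ maximizes the reward over $A_0(s)$. Since $b$ was not safe, $r(s,f(s),b)\ge c$. This reward is paid infinitely often, so $\varphi_\infty\ge c$. □

*Proof of Theorem 1.4.* Theorems 2.2 and 3.10 show that every admissible criterion is on the list. Theorem 4.5, its mirror image and [18] give the converse.

To see that the listed criteria are distinct, note that the stream $(1,0,0,\dots)$ has payoff $1-\beta>0$ under $D_\beta$ and payoff $0$ under every $J_\kappa$. A $2\times2$ eigenvalue computation gives

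$$\Phi_\kappa([a,-a])=\frac{\sqrt{1+\kappa^2a^2}-1}{\kappa}\qquad(0<|\kappa|<\infty).\tag{12}$$

For $a=1$, this extends to a strictly increasing function of $\kappa\in[-\infty,\infty]$. Its values at $-\infty$, $0$ and $\infty$ are $-1$, $0$ and $1$, which agree with $\Phi_{-\infty}$, $\Phi_0$ and $\Phi_\infty$. □

## 5. Implementation and consequences.

### 5.1. Implementation of the algorithm.

Theorem 4.5, applied to $\Gamma|_g$, shows that $v_g$ is the value of that MDP. As in [3], player 2 thus changes her strategy only after player 1 has solved his problem completely.

The constraints (10) need not be listed one by one. A solution of (9) is constant on each maximal end component of $\Gamma|_g$, so one lower bound per component suffices. For finite $\kappa$, the proof of Lemma 4.2 identifies this bound as the largest principal eigenvalue attainable in the component, divided by $\kappa$. Finding it is a one-player multiplicative problem, for which policy improvement is available [19].

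Computing these eigenvalues is the only step that goes beyond arithmetic and comparisons. With algebraic data and algebraic $\kappa$, all steps can be carried out exactly. We make no claim about the number of steps beyond finiteness.

### 5.2. Consequences and an example.

The classification shows that two deterministic streams determine an admissible criterion on all Markov laws.

**Corollary 1.** *Let $J$ be admissible. Put $\alpha=J(1,0,0,\dots)$ and $z=J(1,-1,1,-1,\dots)$. On Markov laws, $J=D_{1-\alpha}$ if $\alpha>0$. Otherwise $J=J_\kappa$ with $\kappa=2z/(1-z^2)$, where $z=\pm1$ gives $\kappa=\pm\infty$.*

*Proof.* Apply Theorem 1.4, and solve (12) for $\kappa$ with $a=1$. □

The order-field property, which motivates the search for finite-step algorithms in [3], narrows the list further.

**Corollary 2.** *Let $J$ be admissible. Suppose either that every ARAT game with rational data has a rational value, or that $J$ is positively homogeneous in the rewards. Then, on Markov laws, $J$ is a discounted payoff, the average payoff, the expected lim sup or the expected lim inf.*

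*Proof.* We must exclude $0<|\kappa|<\infty$. The expression (12) is not homogeneous in $a$. If it is rational at $a=1$, then $\kappa$ is rational by Corollary 1. But then it is irrational at the rational number $a=1/\kappa$. □

The last two possibilities disappear if the stream $(1,0,1,0,\dots)$ is required to be worth strictly more than $0$ and strictly less than $1$. Under these assumptions, the two criteria treated by Bourque and Raghavan are the only ones.

We end with an example showing that simultaneous moves are essential to the classification. Let $J$ be the expectation of $\frac12(\limsup r_t+\liminf r_t)$. This function ignores prefixes, and its value on a shuffle of two streams lies between its values on those streams. By [8, 11], every perfect information game has pure stationary optimal strategies for $J$.

Now consider an ARAT game with two states. In the first state, the players choose $a,b\in\{0,1\}$. The reward is $a+b$, and the play moves to the second state with probability $(a+b)/2$. The second state pays $-2$ and returns to the first. The pure stationary payoffs under $J$ are

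$$\begin{pmatrix}0&-\frac12\\-\frac12&0\end{pmatrix},$$

and this matrix has no saddle point. So a criterion can have pure stationary optimal strategies in all perfect information games and fail to have them in an ARAT game.

## REFERENCES

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] H. Björklund and S. Vorobyov, A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games, *Discrete Applied Mathematics*, **155** (2007), 210–229.

[3] M. Bourque and T. E. S. Raghavan, Policy improvement for perfect information additive reward and additive transition stochastic games with discounted and average payoffs, *Journal of Dynamics and Games*, **1** (2014), 347–361.

[4] K. Chatterjee and T. A. Henzinger, Strategy improvement and randomized subexponential algorithms for stochastic parity games, in *STACS 2006*, Lecture Notes in Computer Science, 3884, Springer, 2006, 512–523.

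[5] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D thesis, Stanford University, 1997.

[6] J. Flesch, A. Predtetchinski, W. D. Sudderth and X. Venel, Optimal strategies in Markov decision processes with finitely additive evaluations, preprint arXiv:2603.04226.

[7] M. K. Ghosh, K. Suresh Kumar and C. Pal, Zero-sum risk-sensitive stochastic games for continuous time Markov chains, arXiv:1603.02400.

[8] H. Gimbert, Pure stationary optimal strategies in Markov decision processes, in *STACS 2007*, Lecture Notes in Computer Science, 4393, Springer, 2007, 200–211.

[9] H. Gimbert and E. Kelmendi, Submixing and shift-invariant stochastic games, arXiv:1401.6575.

[10] H. Gimbert and W. Zielonka, Games where you can play optimally without any memory, in *CONCUR 2005*, Lecture Notes in Computer Science, 3653, Springer, 2005, 428–442.

[11] H. Gimbert and W. Zielonka, Pure and stationary optimal strategies in perfect-information stochastic games with global preferences, preprint arXiv:1611.08487.

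[12] R. A. Howard, *Dynamic Programming and Markov Processes*, Technology Press of M.I.T. and Wiley, 1960.

[13] R. A. Howard and J. E. Matheson, Risk-sensitive Markov decision processes, *Management Science*, **18** (1972), 356–369.

[14] A. Jonsson, An axiomatic approach to Markov decision processes, arXiv:1701.02879.

[15] A. Kozachinskiy, Continuous positional payoffs, arXiv:2012.09047.

[16] M. Kupper and W. Schachermayer, Representation results for law invariant time consistent functions, *Mathematics and Financial Economics*, **2** (2009), 189–210.

[17] T. E. S. Raghavan and Z. Syed, A policy-improvement type algorithm for solving zero-sum two-person stochastic games of perfect information, *Mathematical Programming*, **95** (2003), 513–532.

[18] T. E. S. Raghavan, S. H. Tijs and O. J. Vrieze, On stochastic games with additive reward and transition structure, *Journal of Optimization Theory and Applications*, **47** (1985), 451–464.

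[19] U. G. Rothblum, Multiplicative Markov decision chains, *Mathematics of Operations Research*, **9** (1984), 6–24.

[20] L. S. Shapley, Stochastic games, *Proceedings of the National Academy of Sciences of the United States of America*, **39** (1953), 1095–1100.

[21] Z. U. Syed, *Algorithms for Stochastic Games and Related Topics*, Ph.D thesis, University of Illinois at Chicago, 1999.
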